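# A Deterministic (1/2 − ε)-Approximation Algorithm for Maximization of Non-Monotone *k*-Submodular Function Under a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a deterministic $(1/2-\varepsilon)$-approximation algorithm for maximizing a nonnegative, possibly non-monotone, $k$-submodular function under an arbitrary matroid constraint, for every $k\ge2$. It uses value and independence oracles and runs in polynomial time for each fixed $\varepsilon>0$. The best published ratios known to us are $1/3$ for deterministic algorithms and $0.48$ for randomized ones. By known oracle lower bounds, $1/2$ is optimal for $k=2$ and asymptotically optimal as $k\to\infty$, even among randomized algorithms.

**Key words:** *k*-submodular; matroid constraint; deterministic algorithm; derandomization; ellipsoid method

## 1 Introduction

A $k$-submodular function [3] evaluates a selection of elements in which each selected element takes one of $k$ positions, such as a sensor type or an advertised topic [4]. For unconstrained non-monotone maximization, Ward and Živný [5] obtained a deterministic $1/3$-approximation, and Iwata et al. [6] a randomized $1/2$-approximation. Oshima [7] and Aggarwal [8] improved the randomized ratio for $k\ge3$, and Oshima [10] derandomized the monotone case. Exponentially many queries are needed to beat $1/2$ by a constant when $k=2$ [5], and to beat $k/(2k-1)$ by a constant for any fixed $k$ [9].

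Under a matroid constraint, Sakaue [11] proved that the greedy algorithm has ratio $1/2$ for monotone functions. Liu, Sun, and Li [1, 2] proved that it has ratio $1/3$ for non-monotone ones, and Niu et al. [12] gave a faster version. With randomization, the non-monotone ratio was raised to $\sqrt2-1$ by Chen et al. [13], to $0.4456$ ($0.4541$ for $k\ge3$) by Aggarwal [8], and to $0.48$ by Wang et al. [14]. To our knowledge, the deterministic ratio has remained $1/3$, and for $k\ge3$ this is so even without a constraint.

We show that a deterministic algorithm need not fall from $1/2$ to $1/3$ when monotonicity is dropped. Our contributions are the following.

- For nonnegative $k$-submodular functions with $k\ge2$ and any matroid on $n$ elements, we obtain a deterministic $(1/2-\varepsilon)$-approximation with complexity $C(\varepsilon)n^{O(1/\varepsilon)}k^{O(1)}$. The constant $C(\varepsilon)$ is very large, so the result concerns approximability rather than practical speed.
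- We develop a way to derandomize choices of positions under a matroid constraint. Given a fractional guess of the optimum, a subroutine returns a feasible solution and an affine upper bound on the objective. The ellipsoid method uses this bound to revise the guess.

There are two obstacles. First, the randomized analyses cancel a negative marginal gain against the gain of another position. Both gains depend on the unknown optimum, so we cannot tell which choice to keep. We keep both, and arrange that only $O(\log n)$ binary choices occur for fixed $\varepsilon$. Second, deterministic rounding applies to set functions, so an element cannot change its position as it receives more weight. We therefore spend half of the matroid's capacity on one independent set and postpone the positions of all other elements.

Several ingredients come from earlier work. Transforming an optimum into the output is the method of Refs. [1, 5, 6, 11], and cancellation between two positions appears in Ref. [6]. Bounds that are linear in the comparison solution are used by Soma [15] and Aggarwal [8]. We also use the idea behind continuous greedy [16], decreasing thresholds [17], and the shared random bits and deterministic rounding of Buchbinder and Feldman [18].

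Section 2 collects definitions and tools. Section 3 presents the algorithm and the main theorem, Section 4 analyzes the subroutine, and Section 5 concludes.

## 2 Preliminary

Let $|V|=n$ and $k\ge2$. A solution $\boldsymbol S\in(k+1)^V$ gives each element a position in $[k]$ or the value $0$. Its support consists of the elements with a position. We write $\boldsymbol S\preceq\boldsymbol T$ if $\boldsymbol T$ agrees with $\boldsymbol S$ on the support of $\boldsymbol S$. The solution $\boldsymbol S\sqcap\boldsymbol T$ keeps the positions on which both agree. The solution $\boldsymbol S\sqcup\boldsymbol T$ keeps the positions given by either, except at elements given two different positions.

**Definition 1** A function $f:(k+1)^V\to\mathbf R$ is *$k$-submodular* if $f(\boldsymbol S)+f(\boldsymbol T)\ge f(\boldsymbol S\sqcap\boldsymbol T)+f(\boldsymbol S\sqcup\boldsymbol T)$ for all $\boldsymbol S,\boldsymbol T$.

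For $e$ outside the support of $\boldsymbol S$, put $f_{\boldsymbol S}(e,i)=f(\boldsymbol S+(e,i))-f(\boldsymbol S)$.

**Theorem 1** (Ward and Živný [5]) A function is $k$-submodular exactly when it is both

- orthant submodular: $f_{\boldsymbol S}(e,i)\ge f_{\boldsymbol T}(e,i)$ for $\boldsymbol S\preceq\boldsymbol T$, and
- pairwise monotone: $f_{\boldsymbol S}(e,i)+f_{\boldsymbol S}(e,i')\ge0$ for $i\ne i'$.

In the problem nMkSfM of Ref. [1], we maximize a nonnegative $k$-submodular $f$ over the solutions whose support is independent in a matroid $(V,\mathcal F)$. We do not require $f(\varnothing)=0$. Denote the optimum by OPT.

Delete all loops, and let $\mu=\max_{e,i}f_\varnothing(e,i)\le\mathrm{OPT}$. If $\mu=0$, then $f$ is constant, so assume $\mu>0$.

The matroid polytope $P=\{x\ge0:x(A)\le\operatorname{rank}(A)\ \forall A\subseteq V\}$ is the convex hull of the independent sets [20]. Submodular minimization separates over it in deterministic polynomial time [19].

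**Lemma 1** Let $x\in P$, let $\{e_1,\dots,e_T\}$ be independent, and let $\theta_0,\dots,\theta_T\ge0$. Suppose that each $e$ with $x_e>0$ has a number $\rho_e$ such that

- $\rho_e\le\theta_t$ whenever $1\le t\le T$ and $e\notin\operatorname{span}\{e_1,\dots,e_{t-1}\}$, and
- $\rho_e\le\theta_0$ if $e\notin\operatorname{span}\{e_1,\dots,e_T\}$.

Then $\sum_ex_e\rho_e\le\sum_{t=1}^T\theta_t+n\theta_0$.

**Proof** By convexity, assume that $x$ indicates an independent set. List its members in $\operatorname{span}\{e_1,\dots,e_T\}$ in the order in which they become spanned. The $t$-th is not spanned by $e_1,\dots,e_{t-1}$, so it contributes at most $\theta_t$. Every other member contributes at most $\theta_0$. ■

The next lemma is the deterministic pipage rounding of Ref. [18], proved in the form we need.

**Lemma 2** Let $\varphi:2^V\to\mathbf R$ be submodular. Let $X\subseteq V$ be determined by $K$ independent bits, where switching a bit on never removes an element. If $x=(\Pr[e\in X])_e\in P$, then an independent set $S$ with $\varphi(S)\ge\mathbb E\varphi(X)$ can be found deterministically in $2^Kn^{O(1)}$ steps.

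**Proof** To *release* $e$ means to decide its membership by a new independent bit of probability $x_e$. The indicator of $e$ is increasing in the bits, and its marginal gain with respect to $X\setminus\{e\}$ is decreasing. By Harris's inequality [21] their covariance is nonpositive, so releasing cannot decrease $\mathbb E\varphi(X)$. For two released elements $e,e'$, this expectation is convex in the direction $\mathbf 1_e-\mathbf 1_{e'}$.

Add at most $n$ dummy elements, ignored by $\varphi$, so that $x$ lies in a base polytope. We process a minor containing at most one released fractional element, starting with the whole matroid.

If the minor has a fractional element, it has two. Choose two, including the released one if present, and release them. Move along $\pm(\mathbf 1_e-\mathbf 1_{e'})$ to the better endpoint in the minor's base polytope. Either one coordinate becomes integral, or a set containing exactly one of $e,e'$ is tight. In the latter case, split the minor into the restriction to that set and the contraction by it, and finish the smaller part first.

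There are $O(n)$ moves. At most $\log_2(2n)$ parts wait at any time, each with one released fractional element. Thus all expectations can be computed by enumeration within the stated bound. ■

## 3 Main Result for nMkSfM

Throughout, $1/\varepsilon\ge12$ is an integer.

### 3.1 Deterministic algorithm for nMkSfM

For $o\in\mathbf R_+^{V\times[k]}$, write $o_e$ for row $e$ and $z_e=\sum_io_{e,i}$. Let $P_k=\{o:z\in P\}$. This is the polytope of the matroid with $k$ parallel copies of each element. Hence it is the convex hull of the indicator vectors $\chi_{\boldsymbol O}$ of feasible solutions.

Let $\mathcal D=\{\varepsilon^{3j}:0\le j<1/\varepsilon\}$. Our subroutine has the following guarantee, proved in Section 4.

**Lemma 3** Let $\delta\in\mathcal D$ and $o\in P_k$, with no $z_e$ in $[\varepsilon^3\delta,\delta)$. In $C(\varepsilon)n^{O(1/\varepsilon)}k^{O(1)}$ steps, Algorithm 2 deterministically returns a feasible $\boldsymbol S$ and an affine function $A$ such that

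$$A(\chi_{\boldsymbol O})\ge f(\boldsymbol O)\ \text{ for all }\boldsymbol O,\qquad A(o)\le\frac{2+8\varepsilon}{1-3\varepsilon}f(\boldsymbol S)+5\varepsilon\mu .$$

---

**Algorithm 1 Deterministic algorithm for nMkSfM**

**Require:** $f$, $(V,\mathcal F)$, $\varepsilon$

**Ensure:** A solution whose support is a basis

1. Let $E$ be the ball of radius $\sqrt n$ about the origin of $\mathbf R^{nk}$.
2. While $\operatorname{vol}(E)\ge\varepsilon^{nk}/(nk)!$, let $o$ be the center of $E$ and do the following.
   - If $o\notin P_k$, make an ellipsoid step with a violated inequality, and start the next iteration.
   - For each $\delta\in\mathcal D$, put $V_\delta=\{e:\varepsilon^3\delta\le z_e<\delta\}$, and let $x^\delta$ denote $x$ with the rows in $V_\delta$ set to zero. Run Algorithm 2 on $(o^\delta,\delta)$, obtaining $\boldsymbol S_\delta$ and $A_\delta$.
   - Put $\bar A(x)=\varepsilon\sum_\delta A_\delta(x^\delta)$. If $\bar A$ is constant, leave the loop. Otherwise make an ellipsoid step keeping $\{x:\bar A(x)\ge\bar A(o)\}$.
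3. Extend the best solution found to a basis, using a best position for each added element, and return it.

---

**Theorem 2** For every $k\ge2$, every nonnegative $k$-submodular function and every matroid, Algorithm 1 returns a solution of value at least $(1/2-7\varepsilon)\mathrm{OPT}$. It is deterministic and uses $C(\varepsilon)n^{O(1/\varepsilon)}k^{O(1)}$ oracle calls and arithmetic operations.

**Proof** Each ellipsoid step reduces the volume by a factor $e^{-\Omega(1/(nk))}$ [19], so there are polynomially many iterations.

Let $\boldsymbol O^\delta$ be $\boldsymbol O$ with $V_\delta$ erased. The sets $V_\delta$ are disjoint, so orthant submodularity and nonnegativity give $\sum_\delta(f(\boldsymbol O)-f(\boldsymbol O^\delta))\le f(\boldsymbol O)$. Thus $\bar A(\chi_{\boldsymbol O})\ge(1-\varepsilon)f(\boldsymbol O)$. In particular, $\bar A\ge0$ on $P_k$.

Take an optimal $\boldsymbol O$ and put $Q=(1-\varepsilon)\chi_{\boldsymbol O}+\varepsilon P_k\subseteq P_k$. Every $\bar A$ is at least $(1-\varepsilon)^2\mathrm{OPT}$ on $Q$. Since $P_k$ contains the unit simplex, $\operatorname{vol}(Q)\ge\varepsilon^{nk}/(nk)!$. So in some iteration $\bar A$ is constant or its cut removes a point of $Q$. In that iteration $\bar A(o)\ge(1-2\varepsilon)\mathrm{OPT}$, and Lemma 3 gives

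$$\max_\delta f(\boldsymbol S_\delta)\ge\frac{(1-7\varepsilon)(1-3\varepsilon)}{2+8\varepsilon}\mathrm{OPT}\ge\Big(\frac12-7\varepsilon\Big)\mathrm{OPT}.$$

As in Lemma 2 of Ref. [1], pairwise monotonicity shows that Line 3 loses nothing. ■

### 3.2 Random solutions on a small sample space

Fix $o$ and $\delta$ as in Lemma 3. Call $e$ *heavy* if $z_e\ge\delta$, and *light* if $0<z_e<\varepsilon^3\delta$. Put

$$\gamma=8\varepsilon,\qquad \ell=\frac1{\varepsilon\delta},\qquad N=\frac{90\ell}{\varepsilon},\qquad L=\Big(\frac{18N^2}{\varepsilon}\Big)^2 .$$

**Phases.** The phases are indexed by $s\in\{0,\frac{10}{45},\frac{11}{45},\dots,\frac{44}{45}\}$. Phase $0$ has weight $\Delta_0=2/9$, and each other phase has weight $\Delta_s=\Delta=1/45$. The phases from $s$ on have total weight $1-s$.

For $s\ge2/9$, let $I_s=\sum_{s'\ge s}\Delta\frac{1-s'}{1+s'}$, with $I_1=0$. By convexity of $1/x$,

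$$H:=\sum_{s\ge2/9}\frac{\Delta}{1+s}=\sum_{j=55}^{89}\frac1j\le\ln\frac{179}{109}<0.4961,\qquad I_{2/9}=2H-\frac79<0.215. \tag{1}$$

**Sample space.** For $j\in[36]$ and $0\le a\le N$, let $R_{j,a}$ be a uniform subset of $[L]$ of size exactly $aL/N$. Parts of the algorithm are divided into *rounds*, and each round has its own fair sign. All these variables are independent. We never sample them: every expectation is computed by enumeration.

We build a random solution $\boldsymbol X$, initially empty, by *insertions*. The $j$-th insertion of $e$ gives it a *ticket* $(a,m)$ with $m\in[L]$, which makes $e$ present whenever $m\in R_{j,a}$. An element with no insertion is *fresh*. Its first insertion fixes distinct positions $i,i'$ and one of two types.

- A *pure* element takes position $i$ whenever it is present.
- A *mixed* element takes $i$ under one value of the current round's sign, and $i'$ under the other. It is inserted only once.

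No element is inserted twice in a round. Define

$$F=\mathbb Ef(\boldsymbol X),\qquad y_{e,l}=\mathbb E\big[\mathbf 1(e\text{ is absent})f_{\boldsymbol X}(e,l)\big].$$

Any two entries of $y_e$ have a nonnegative sum. Inserting another element can only decrease $y_e$ coordinatewise.

Consider an insertion of $e$. Let $\boldsymbol X$ be the solution before it, and let $Z$ be the event that it changes $e$ from absent to present. Its *gain* is the change in $F$. Its *loss* is the affine function

$$\operatorname{loss}(x)=\begin{cases}\mathbb E\Big[\mathbf 1_Z\Big(\sum_{l\ne i}x_{e,l}f_{\boldsymbol X}(e,l)+(1-x_{e,i})f_{\boldsymbol X}(e,i')\Big)\Big],&e\text{ pure};\\[2mm]\mathbb E\Big[\mathbf 1_Z\sum_lx_{e,l}f_{\boldsymbol X^\circ}(e,l)\Big],&e\text{ mixed}.\end{cases}$$

Here and below, $\circ$ refers to the start of the current round.

An insertion in phase $s$ with *mass* $w\in[0,1]$ and *vector* $h\in\mathbf R_+^k$ is performed as follows. Try all $a\in\{\lfloor Nw\rfloor,\lceil Nw\rceil\}$ and $m\in[L]$. For a mixed element, also try both assignments of $i,i'$ to the signs. Choose the option minimizing

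$$(1-s)\operatorname{loss}(o)-(1+s+\gamma)\operatorname{gain}+h\cdot y_e^{\rm new}. \tag{2}$$

**Lemma 4** Let $y$ be the vector $y_e$ just before the insertion. The minimum of Formula (2) is at most

$$(1-s)w\Lambda-(1+s+\gamma)wg+(1-w)h\cdot y .$$

For a pure element, $g=y_i$ and $\Lambda=\sum_{l\ne i}o_{e,l}y_l+(1-o_{e,i})y_{i'}$. For a mixed element, $g=(y_i+y_{i'})/2$ and $\Lambda=o_e\cdot y^\circ$.

**Proof** Average over the options, choosing $a$ with mean $Nw$ and the other choices uniformly. Fix any outcome of the sample space. Since $|R_{j,a}|=aL/N$, the new ticket succeeds with probability exactly $w$. A mixed element independently takes each of its positions with probability $1/2$. So the displayed expression is the average of Formula (2). ■

### 3.3 Two inequalities for a single element

Fix $e$ with $z=z_e>0$, and put $q=o_e/z$. Fix a position $i^*$ maximizing $q$, and let $p^*=q_{i^*}$.

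For a vector $y$ with nonnegative pairwise sums, let $y_{(1)}\ge y_{(2)}$ be its two largest entries, at positions $i$ and $i'$. Put

$$p=q_i,\qquad G=\tfrac12(y_{(1)}+y_{(2)})\ge0,\qquad D=y_{(1)}-y_{(2)}\ge0 .$$

Then $q\cdot y\le y_{(2)}+pD$. With $t^+=\max\{t,0\}$, define

$$c=\max\Big\{\frac16,\ \frac{3(1-p^*)+(1-zp^*)(7-3p^*)}{18}\Big\},$$

$$u(y)=\min\Big\{c\big(\max_{l\ne i^*}y_l\big)^+,\ \frac5{18}y_{(2)}^+\Big\},\qquad\beta(y)=\frac29\,q\cdot y+u(y).$$

Both $u$ and $\beta$ are coordinatewise nondecreasing, and $\beta(y)\le y_{(1)}/2$. We write $u_e,\beta_e$ when the element must be named.

A heavy element that is still fresh after phase $0$ will have two options. Their costs per unit of $z$ will be bounded by

$$U_1=(1-p)\Big(\frac79y_{(2)}^+-\frac{11}{18}y_{(1)}\Big)+\frac{(1-zp)(7-3p)}{18}y_{(2)}^+,\qquad U_2=\frac79(y_{(2)}+pD)-\frac{11}{18}G .$$

**Lemma 5**

(a) $\min\{U_1,U_2\}\le u(y)$. If $y_{(2)}\le0$, then $U_1\le u(y)$.

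(b) $z\,q\cdot y+(1-z)\beta(y)\le\frac{1+z}2\max\{G,\ D+2zpG\}$.

**Proof** (a) If $y_{(2)}\le0$, then $U_1\le0\le u(y)$. Otherwise scale so that $y_{(2)}=1$. Then

$$36U_1\le20-12p-22(1-p)D,\qquad36U_2=6+(28p-11)D .$$

If both $U_1$ and $U_2$ exceeded $5/18$, eliminating $D$ would give $(28p-11)(10-12p)>88(1-p)$. This says $336p^2-500p+198<0$, which is impossible because the discriminant is negative.

It remains to check the first term in $u$. If $i=i^*$, then $U_1\le cy_{(2)}=c\max_{l\ne i^*}y_l$. If $i\ne i^*$, then $p\le1/2$, and $U_2\le G/6\le cy_{(1)}=c\max_{l\ne i^*}y_l$.

(b) The left side is $\frac{2+7z}9q\cdot y+(1-z)u(y)$. If $p\le1/2$, then $q\cdot y\le G$ and $u(y)\le\frac5{18}G$. The claim follows from

$$\frac{2+7z}9+\frac{5(1-z)}{18}=\frac{1+z}2 .$$

Now let $p>1/2$, so that $i=i^*$. Put $\xi=2p-1$ and $c'=\min\{c,5/18\}$. The left side is at most

$$\frac{2+7z}9\Big(G+\frac{\xi D}2\Big)+(1-z)c'\Big(G-\frac D2\Big)^+ .$$

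This is convex and positively homogeneous in $(G,D)$. The right side is linear on each side of the line $D=dG$, where $d=1-2zp$. So it suffices to check $(G,D)=(1,0)$, $(0,1)$ and, if $d>0$, $(1,d)$. The first two cases are immediate.

For the third, substitute $z=(1-d)/(1+\xi)$ and use $c'\le c$. It suffices to prove, for $\xi,d\in[0,1]$, that

$$2\xi d(9+2\xi-7d)\le(\xi+d)\big(10-18c(2-d)\big). \tag{3}$$

If $c=1/6$, the left side minus the right side is convex in $\xi$. It is nonpositive at $\xi=0$ and equals $-(17d^2-15d+4)<0$ at $\xi=1$.

Otherwise $72c=17-9\xi+11d-3\xi d$. Four times the slack in Formula (3) is

$$W(\xi)=\alpha\xi^2+(6-59d+64d^2-3d^3)\xi+6d-5d^2+11d^3,\qquad\alpha=18-19d-3d^2 .$$

If $\alpha<0$, then $W$ is concave, and

$$W(0)=d(6-5d+11d^2)\ge0,\qquad W(1)=8(3-9d+7d^2+d^3)>0 .$$

If $\alpha\ge0$, then $W$ is at least the affine function $W(\xi)-\alpha(\xi-d)^2$. Its value at $0$ is $d(6-23d+30d^2+3d^3)\ge0$. Using $d^3\ge d^2-d/4$, its value at $1$ is

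$$6-17d+3d^2+21d^3+3d^4\ge24d^2-\tfrac{89}4d+6>0 .$$

Each of these signs follows from a negative quadratic discriminant. ■

### 3.4 The subroutine

The subroutine uses four constructions. At the first insertion of an element, $i$ and $i'$ are always its current two best positions.

**Closing.** To *close* a fresh element in phase $s$ is to insert it with $h=(1-s)o_e$ and never insert it again.

**Tracking.** A *tracked* element is pure and receives an insertion in every phase $s\ge2/9$. For such an element put $\pi=o_{e,i}$, $\kappa_1=0$, and

$$w_s=\frac{\pi\Delta}{1+s+\gamma+\pi\Delta},\qquad\kappa_s=(1-s)(1-\pi)w_s+(1-w_s)\kappa_{s+\Delta}.$$

Define $h_s\ge0$ by $h_s\cdot y=(1-s)\sum_{l\ne i}o_{e,l}y_l+\kappa_sy_{i'}$. Formula (1) gives

$$\sum_sw_s\le\frac\pi2,\qquad\kappa_{2/9}\le\frac29\pi(1-\pi). \tag{4}$$

**Sweeping.** A *sweep* has one round for each threshold $\theta=\mu,(1-\varepsilon)\mu,\dots$ that is at least $\varepsilon\mu/n$. A round scans the elements once and handles each eligible $e$ whose current $\beta_e(y_e)$ is at least $(1-\varepsilon)\theta$.

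Only fresh elements will be eligible, and eligibility is never regained. So every eligible element has $\beta_e\le\theta$ at the start of a round, and $\beta_e<\varepsilon\mu/n$ after the sweep.

**A matroid on the light elements.** Obtain $z'$ by rounding the heavy coordinates of $z$ down to multiples of $1/\ell$ and setting the others to zero. Let $\mathcal F'$ consist of the sets $J$ of light elements with $z'+\mathbf 1_J/\ell\in P$.

The function $J\mapsto\min_{T\supseteq J}\ell(\operatorname{rank}(T)-z'(T))$ is an integer polymatroid rank function. By Edmonds [20], $\mathcal F'$ is therefore a matroid with polytope $\{x:0\le x\le1,\ z'+x/\ell\in P\}$. This polytope contains the light part of $\ell z$.

---

**Algorithm 2 A solution and an affine bound for a given guess**

**Require:** $o$ and $\delta$ as in Lemma 3

**Ensure:** A feasible $\boldsymbol S$ and an affine function $A$

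1. *Phase 0.* Put $B=\varnothing$. Make a sweep in which $e$ is eligible if it is fresh, $z_e>0$ and $B\cup\{e\}\in\mathcal F$. To handle $e$, add it to $B$ and close it with mass $(1+z_e)/2$. Make it mixed if $G\ge D+2z_epG$, and pure otherwise.
2. For $s=\frac{10}{45},\dots,\frac{44}{45}$, perform *phase $s$*:
   - If $s=2/9$, make a sweep over the fresh heavy elements. To handle $e$ when $U_1\le u_e(y_e)$, declare it tracked and insert it with mass $z_e(1-p)/2$ and vector $h_{2/9}$. Otherwise close it as a mixed element with mass $z_e/2$.
   - Insert each tracked $e$ with mass $w_s$ and vector $\Delta o_e+h_{s+\Delta}$.
   - Put $J_s=\varnothing$. While a fresh light $e$ satisfies $J_s\cup\{e\}\in\mathcal F'$, choose one maximizing $\sigma_e=y_{(1)}-\frac{1-s}{1+s}y_{(2)}^+$. Add it to $J_s$ and close it as a pure element with mass $\Delta/((1+s)\ell)$.
3. Round $\boldsymbol X$ to $\boldsymbol S$ as in Lemma 8. Return $\boldsymbol S$ and the function $A$ in Formula (5).

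---

Let $F^s$ and $y_e^s$ be the values at the end of phase $s$, and let $\operatorname{Loss}^s$ be the sum of all losses up to then. We set

$$A(x)=\sum_s\Delta_s\Big(F^s+\operatorname{Loss}^s(x)+\sum_ex_e\cdot y_e^s\Big). \tag{5}$$

## 4 Analysis of the Subroutine

**Lemma 6** $A(\chi_{\boldsymbol O})\ge f(\boldsymbol O)$ for every solution $\boldsymbol O$.

**Proof** Let $\boldsymbol O[\boldsymbol X]$ agree with $\boldsymbol X$ on its support and with $\boldsymbol O$ elsewhere. Orthant submodularity gives

$$\mathbb Ef(\boldsymbol O[\boldsymbol X])\le F+\sum_e(\chi_{\boldsymbol O})_e\cdot y_e .$$

It therefore suffices to prove $\mathbb Ef(\boldsymbol O[\boldsymbol X])\ge f(\boldsymbol O)-\operatorname{Loss}^s(\chi_{\boldsymbol O})$ at the end of each phase. We transform $\boldsymbol O$ by applying the insertions to it.

Consider a pure insertion of $e$ into $\boldsymbol X$, and an outcome in $Z$. Let $\boldsymbol Y\succeq\boldsymbol X$ satisfy $\boldsymbol Y(e)=\boldsymbol O(e)$, and let $\boldsymbol Y'$ be $\boldsymbol Y$ with $e$ erased. If $\boldsymbol O(e)=i$, nothing changes. Otherwise, erasing a position $l=\boldsymbol O(e)\ne0$ loses at most $f_{\boldsymbol X}(e,l)$, and adding position $i$ loses

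$$-f_{\boldsymbol Y'}(e,i)\le f_{\boldsymbol Y'}(e,i')\le f_{\boldsymbol X}(e,i').$$

These are exactly the terms of $\operatorname{loss}(\chi_{\boldsymbol O})$.

In a round, first apply all its mixed insertions together. Let $T$ be the set of its mixed elements that are present. Neither $T$ nor $\boldsymbol X^\circ$ depends on the round's sign. Erase $T$ from $\boldsymbol O[\boldsymbol X^\circ]$, obtaining $\boldsymbol Y'\succeq\boldsymbol X^\circ$. By orthant submodularity, the expected decrease is at most the sum of the mixed losses.

The two signs give two extensions of $\boldsymbol Y'$ that disagree everywhere on $T$. Both $\sqcap$ and $\sqcup$ of these extensions equal $\boldsymbol Y'$, so their average value is at least $f(\boldsymbol Y')$.

Now apply the round's pure insertions in their original order. Each is applied to a solution extending its own $\boldsymbol X$, so the bound for pure insertions holds. ■

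From now on, $F$ denotes the final expected value.

**Lemma 7** $A(o)\le(2+\gamma)F+5\varepsilon\mu$.

**Proof** Define the *cost* of $e$ in phase $s$ as $\Delta_so_e\cdot y_e^s$, plus the sum of $(1-s)\operatorname{loss}(o)-(1+s+\gamma)\operatorname{gain}$ over its insertions in that phase. By Formula (5) and $f(\varnothing)\ge0$, the total cost is at least $A(o)-(2+\gamma)F$. We bound it by $5\varepsilon\mu$. Elements with $z_e=0$ cost nothing.

Suppose that $e$ is closed in phase $s$ with mass $w$. Afterwards $y_e$ only decreases, so Formula (2) bounds its cost in phases $s$ and later. By Lemma 4, this cost is at most

$$(1-s)o_e\cdot y-w\big[(1+s+\gamma+(1-s)zp)y_{(1)}-(1-s)(1-zp)y_{(2)}\big] \tag{6}$$

if $e$ is pure, and at most

$$(1-s)\big[o_e\cdot y+w\,o_e\cdot(y^\circ-y)\big]-w(1+s+\gamma)G \tag{7}$$

if $e$ is mixed.

If $e$ is handled in a round with threshold $\theta$, then $\frac29q\cdot(y^\circ-y)\le\beta(y^\circ)-\beta(y)\le\varepsilon\theta$. Both sweeps choose the mixed type only when $y_{(2)}\ge0$. So for either type, $g\ge y_{(1)}/2\ge\beta(y)\ge(1-\varepsilon)\theta$. Consequently,

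$$o_e\cdot(y^\circ-y)\le\tfrac92\varepsilon\theta,\qquad\gamma g\ge7\varepsilon\theta. \tag{8}$$

*Heavy elements outside $B$.* We show that each costs at most $z_eu_e(y_e^0)+\frac72\varepsilon\mu/n$ after phase $0$.

If $e$ is never handled, this cost is at most $\frac79z\,q\cdot y\le\frac72z\beta(y)\le\frac72\varepsilon\mu/n$, with $y$ taken at the end of the second sweep.

If $e$ is mixed, Formulas (7) and (8) bound the cost by $zU_2$. By Lemma 5(a), this is at most $zu(y)\le zu(y_e^0)$.

If $e$ is tracked, consider its insertion of mass $w_s$. The bound in Lemma 4 equals $h_s\cdot y$. Indeed, the coefficient of $y_i$ is $(1-w_s)\pi\Delta-(1+s+\gamma)w_s=0$, and the other coefficients follow from the definition of $\kappa_s$. All vectors $h$ used are nonnegative, and $y_e$ only decreases between insertions of $e$. By backward induction, $h_s\cdot y$ bounds the whole cost from this insertion on.

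Apply Lemma 4 once more to the first insertion, which has mass $w=z(1-p)/2$ and $\pi=zp$. The cost after phase $0$ is at most

$$\frac79\sum_{l\ne i}o_{e,l}y_l-\frac{11}9wy_{(1)}+\Big(\frac79(1-\pi)w+(1-w)\kappa_{2/9}\Big)y_{(2)} .$$

By Formula (4), this is at most $zU_1\le zu(y)\le zu(y_e^0)$.

*Light elements outside $B$.* Let $\Psi_s=I_s\sum_ez_e(y_e)_{(2)}^+$, summed over the fresh light elements at the start of phase $s$, and let $\Psi_1=0$.

An element of $J_s$ has $\gamma w\ge8\varepsilon/(90\ell)\ge\varepsilon^3\delta>z_e$. So Formula (6) bounds its cost from phase $s$ on by $-\Delta\sigma_e/\ell$, where $\sigma_e\ge0$ is its score when chosen.

For a light $e$ that stays fresh, write $\Delta z_e\rho_e$ for its cost in phase $s$ plus the change in its term from $\Psi_s$ to $\Psi_{s+\Delta}$. Its vector decreases during the phase. Hence, for its vector $y$ at any moment of the phase,

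$$\Delta z_e\rho_e\le\Delta z_ey_{(1)}-z_e(I_s-I_{s+\Delta})y_{(2)}^+=\Delta z_e\sigma_e .$$

At the end, $J_s$ spans all these elements in $\mathcal F'$. Apply Lemma 1 in that matroid, with $x_e=\ell z_e$ on them, $\theta_0=0$, and $\theta_t$ the score of the $t$-th choice. It gives $\sum_e\Delta z_e\rho_e\le\sum_{e\in J_s}\Delta\sigma_e/\ell$.

Summing over phases, the light elements outside $B$ cost at most $\Psi_{2/9}$ after phase $0$. A light element has $c\ge\frac29(1-z_e)>0.215$. By Formula (1), its term in $\Psi_{2/9}$ is therefore at most $z_eu_e(y_e^0)$.

Adding the costs in phase $0$, all elements outside $B$ together cost at most

$$\sum_{e\notin B}z_e\beta_e(y_e^0)+\tfrac72\varepsilon\mu. \tag{9}$$

*Elements of $B$.* Let $e_t$ be the $t$-th element chosen, $\theta_t$ its threshold, and $\rho_{e_t}\ge(1-\varepsilon)\theta_t$ its value of $\beta$ at that time. At $s=0$, the bracket in Formula (6) is $D+2zpG+\gamma y_{(1)}$. Formulas (6)–(8), Lemma 5(b) and $w\ge1/2$ bound its entire cost by

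$$-(1-z_{e_t})\rho_{e_t}+\tfrac92w\varepsilon\theta_t-7w\varepsilon\theta_t\le z_{e_t}\rho_{e_t}-\theta_t .$$

For $e\notin B$ with $z_e>0$, now put $\rho_e=\beta_e(y_e^0)$. The properties of a sweep give the hypotheses of Lemma 1 for $x=z$ and $\theta_0=\varepsilon\mu/n$. Together with Formula (9), the total cost is at most

$$\sum_ez_e\rho_e-\sum_{t\ge1}\theta_t+\tfrac72\varepsilon\mu\le\tfrac92\varepsilon\mu .\qquad■$$

**Lemma 8** A feasible $\boldsymbol S$ with $f(\boldsymbol S)\ge(1-3\varepsilon)F$ can be computed deterministically from $\boldsymbol X$.

**Proof** Fix the signs so that the conditional expectation is at least $F$. Each inserted element now has a single position. Give the others arbitrary positions. Restricting $f$ to these positions gives a nonnegative submodular set function $\varphi$.

We replace the sets $R_{j,a}$, one at a time, by sets containing each $m\in[L]$ independently with probability $a/N$. Only $0<a<N$ needs consideration. Condition on the other sets, and let $\psi(b)$ be the expected value when $R_{j,a}$ is uniform of size $b$. Different indices $m$ control disjoint sets of elements, so $\psi$ is concave and nonnegative. With $b_0=aL/N$,

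$$\psi(b)\ge\Big(1-\frac{N|b-b_0|}L\Big)\psi(b_0).$$

The binomial size satisfies $\mathbb E|b-b_0|\le\sqrt L/2$. There are at most $36N$ replacements, so together they lose at most a fraction $18N^2/\sqrt L=\varepsilon$.

Add one more bit, which is off with probability $2\varepsilon$ and then empties the solution. The expected value is now at least $(1-3\varepsilon)F$.

Let $v_e$ be the sum of $a/N$ over the tickets of $e$. Then $e$ is present with probability at most $(1-2\varepsilon)v_e$. Since $H\le1/2$, convexity gives

$$v^*:=\frac12\mathbf 1_B+\frac12z'+\sum_{s\ge2/9}\frac{\Delta}{(1+s)\ell}\mathbf 1_{J_s}\in P .$$

A heavy element outside $B$ has total mass at most $z_e/2$ by Formula (4), and every heavy element has $z'_e\ge(1-\varepsilon)z_e$. A light element of $B$ has mass at most $(1+\varepsilon^3)/2$. Each ticket exceeds its mass by at most $1/N=\varepsilon/(90\ell)$. Heavy elements have at most 36 tickets, and light ones at most one.

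It follows that $v\le\frac{1+\varepsilon}{1-\varepsilon}v^*$, and so $(1-2\varepsilon)v\le v^*$. The marginal probabilities lie in $P$, and Lemma 2 applies. ■

**Proof of Lemma 3** Lemmas 6–8 give the two inequalities. The two sweeps have $O(\varepsilon^{-1}\log(n/\varepsilon))$ rounds, while $N$ and $L$ are bounded in terms of $\varepsilon$. Thus the sample space has at most $C(\varepsilon)n^{O(1/\varepsilon)}$ outcomes.

There are at most $36n$ insertions, each with at most $4L$ options. Membership in $\mathcal F'$ is tested by separation over $P$, and Lemma 2 is used with at most $36NL+1$ bits. This gives the stated complexity. ■

## 5 Conclusion

For every fixed $\varepsilon>0$ and every $k\ge2$, nonnegative $k$-submodular maximization under any matroid has a deterministic polynomial-time $(1/2-\varepsilon)$-approximation. With the lower bounds of Refs. [5, 9], this shows that randomness does not improve the approximation threshold for $k=2$, or in the limit of large $k$.

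Two questions are left open. For fixed $k\ge3$, we do not determine the best deterministic ratio between $1/2$ and $k/(2k-1)$. We also do not know whether the ratio $1/2-\varepsilon$ can be reached deterministically with an exponent of $n$ that is independent of $\varepsilon$.

## References

[1] Y. Liu, Y. Sun, and M. Li, Approximation algorithms for maximization of *k*-submodular function under a matroid constraint, *Tsinghua Sci. Technol.*, vol. 29, no. 6, pp. 1633–1641, 2024.

[2] Y. Sun, Y. Liu, and M. Li, Maximization of *k*-submodular function with a matroid constraint, in *Proc. TAMC*, 2022.

[3] A. Huber and V. Kolmogorov, Towards minimizing *k*-submodular functions, in *Proc. ISCO*, 2012.

[4] N. Ohsaka and Y. Yoshida, Monotone *k*-submodular function maximization with size constraints, in *Proc. NIPS*, 2015.

[5] J. Ward and S. Živný, Maximizing *k*-submodular functions and beyond, *ACM Trans. Algorithms*, vol. 12, no. 4, 2016.

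[6] S. Iwata, S. Tanigawa, and Y. Yoshida, Improved approximation algorithms for *k*-submodular function maximization, in *Proc. SODA*, 2016.

[7] H. Oshima, Improved randomized algorithm for *k*-submodular function maximization, *SIAM J. Discrete Math.*, vol. 35, no. 1, pp. 1–22, 2021.

[8] V. Aggarwal, Geometry-dependent approximation for non-monotone *k*-submodular maximization, arXiv:2610.04049, 2026.

[9] S. Chen, A tight oracle threshold for *k*-submodular maximization, arXiv:2610.26677, 2026.

[10] H. Oshima, Derandomization for *k*-submodular maximization, in *Proc. IWOCA*, 2017.

[11] S. Sakaue, On maximizing a monotone *k*-submodular function subject to a matroid constraint, *Discrete Optim.*, vol. 23, pp. 105–113, 2017.

[12] S. Niu, Q. Liu, Y. Zhou, and M. Li, Fast algorithms for *k*-submodular maximization subject to a matroid constraint, arXiv:2307.13996, 2023.

[13] S. Chen, S. Chen, S. Gao, Z. Jiang, C. Wang, and W. Yang, Beyond 1/3-approximation: Random greedy for constrained *k*-submodular maximization, arXiv:2609.15677, 2026.

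[14] Z. Wang, Y. Wang, and W. Yang, An analytic 0.48-approximation for non-monotone *k*-submodular maximization under a matroid constraint, arXiv:2610.20140, 2026.

[15] T. Soma, No-regret algorithms for online *k*-submodular maximization, in *Proc. AISTATS*, 2019.

[16] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, Maximizing a monotone submodular function subject to a matroid constraint, *SIAM J. Comput.*, vol. 40, no. 6, pp. 1740–1766, 2011.

[17] A. Badanidiyuru and J. Vondrák, Fast algorithms for maximizing submodular functions, in *Proc. SODA*, 2014.

[18] N. Buchbinder and M. Feldman, Extending the extension: Deterministic algorithm for non-monotone submodular maximization, in *Proc. STOC*, 2025.

[19] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Berlin, Germany: Springer, 1988.

[20] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in *Combinatorial Structures and Their Applications*, 1970, pp. 69–87.

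[21] T. E. Harris, A lower bound for the critical probability in a certain percolation process, *Proc. Cambridge Philos. Soc.*, vol. 56, pp. 13–20, 1960.
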